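# Unavoidable Regret with Exponentially Many Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimistic decision-focused (DF) divergence of Liu and Liu (2026) is the least regret that a population shift can cause when the optimal decisions of a linear program are left in place. Its estimation guarantee needs as many samples as there are decisions in use, which can be exponentially many for paths, trees, and matchings. We study this regime, measuring error against the Gaussian width of the feasible region. First, we prove a price transfer theorem for every polytope. Given a smooth reference population for decision making and a concentrated one for evaluation, a single vector of dual prices is nearly optimal for all populations in a Wasserstein neighborhood, although the divergence itself can jump there. The constants depend on neither the dimension nor the number of decisions. Second, suppose that the two unknown populations in $\mathbb R^d$ are Lipschitz images of a $2d$-dimensional Gaussian, with controlled means, and that the first is smooth. Then $d^{O(\log d)}$ samples estimate the divergence to any fixed fraction of the scaled width, and $d^{O(1)}$ suffice when the width is of maximal order. Third, this accuracy can require exponentially many optimization calls even for known Gaussians. For 0/1 polytopes and well-conditioned Gaussians with controlled means, the divergence can nevertheless be computed in polynomial time up to a fifth power and a lower-order additive term.

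## 1. Introduction

A planner who has assigned a route, a schedule, or a bundle to every member of a population must eventually decide whether those assignments are out of date. Often the only evidence is a cross-section of the new population, with no record of which old individual became which new one.

Liu and Liu (2026) identify what such evidence can certify. Their optimistic DF divergence minimizes the regret of the old decisions over all ways of matching the two populations. They reduce it to semi-discrete optimal transport and bound the plug-in error by a multiple of $B\sqrt{K_\mu/n}$. Here $n$ is the sample size, $B$ bounds the regret, and $K_\mu$ counts the decisions in use. They point out that combinatorial problems can have exponentially many decisions, and give monotone grid paths as an example. A population with a positive density uses all of them. This leaves the following question.

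> *Can the unavoidable regret of a population shift be learned from a sample so small that almost no decision appears in it twice?*

There are two obstacles. The first is *hidden support*: a small sample cannot tell a spread-out population from a large random subset of it, so some regularity is necessary. The second is *instability*. One might fit a model to each population and compute the divergence between the models. However, a negligible Wasserstein error in the old population can replace nearly all of its decisions and change the divergence by its full order of magnitude. This happens even for Gaussians.

### 1.1. Transferring prices

We show that the *dual prices* of a model remain reliable when its value does not. Near a smooth model, the divergence is almost an affine function of the distribution of decisions. That function may be steep, which explains the instability, but a sample average estimates it. We therefore compute prices on models and evaluate them on data.

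Errors are measured in units of $\sigma\omega$, where $\sigma$ is the scale of the coefficient noise and $\omega$ is the Gaussian width of the feasible region. This is the scale on which the choice of coupling affects regret (Section 2.2). Table 1 shows the resulting sample sizes.

| Feasible region | Decisions | Plug-in needs | Transferred prices need |
|---|---|---|---|
| Cube in $\mathbb R^d$ | $2^d$ | $e^{\Omega(d)}$ | $d^{O(1)}$ |
| Spanning trees, $k\times k$ grid | $e^{\Theta(k^2)}$ | $e^{\Omega(k^2)}$ | $k^{O(1)}$ |
| Monotone paths, $k\times k$ grid | $e^{\Theta(k)}$ | $e^{\Omega(k)}$ | $k^{O(\log k)}$ |
| $k\times k$ assignments | $k!$ | $e^{\Omega(k\log k)}$ | $k^{O(\log k)}$ |
| Any polytope in $\mathbb R^d$ of diameter $D$ | arbitrary | $e^{\omega^2/(16D^2)}$ | $d^{O(\log d)}$ |

*Table 1. The third column is necessary for expected plug-in error at most $\sigma\omega/2$ on Gaussian populations. The fourth suffices for error $\epsilon\sigma\omega$ under the assumptions of Theorem 3, with accuracy, confidence, and smoothness fixed.*

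**Contributions.**

- **A price transfer theorem (Section 3).** Fix a smooth reference population for decision making and a concentrated one for evaluation. One price vector is nearly optimal for all populations close to them, and those populations need no regularity of their own.
- **Estimation without counting decisions (Section 4).** For a nonparametric class that includes well-conditioned strongly log-concave populations with controlled means, quasi-polynomially many samples suffice for every polytope. The estimator also gives a lower confidence bound that stays valid when the assumptions fail. The exponent must grow with the accuracy, and neither population can be left unrestricted.
- **Limits of computation (Section 5).** For general polytopes, fixed additive accuracy requires exponentially many oracle calls. For 0/1 polytopes and well-conditioned log-concave evaluation populations, a certificate that examines one decision at a time is tight up to a power and an additive term. For Gaussians it can be approximated in polynomial time.

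**Organization of the paper.** Section 2 gives the setting and an example of the instability. Sections 3–5 state the results, Section 6 treats the worst-case regret, and Section 7 concludes. Appendix A contains the remaining proofs.

### 1.2. Literature review

**Decision-focused transport.** The cost in the DF divergence is the loss of Elmachtoub and Grigas (2022). Bertsimas and Mundru (2023) use regret as a transport cost for scenario reduction. The reduction to decision shares, the dual, and the truncation of prices used below come from Liu and Liu (2026). Their stability theorem needs the two distributions of decisions to be close in total variation. Theorem 1 allows them to have disjoint supports.

**Statistical and computational optimal transport.** Hundrieser et al. (2024) show that plug-in rates adapt to the simpler marginal. For unrestricted distributions on $K$ points, order $K/\log K$ samples are necessary already for total variation (Valiant and Valiant 2011); see Niles-Weed and Rigollet (2022) for Wasserstein lower bounds. Our covering lemma combines the Maurey–Pisier rotation (Pisier 1986) with Hermite truncation, and we claim no novelty for it. Bizeul and Klartag (2025) study the entropy of Lipschitz functions, and arXiv:2612.27425 studies learning distributions in transport distance. By Proposition 2, a dimension-free Wasserstein guarantee does not by itself determine the DF divergence. Taşkesen et al. (2023) prove that semi-discrete transport is #P-hard. Our lower bound concerns fixed accuracy in an oracle model.

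**Information and Gaussian width.** Zadik (2026) bounds an integrated Bayes risk by the Gaussian width; see also Pathak and Zhivotovskiy (2026). Lemma 2 is his argument with a regret penalty added. Using a transport inequality to enforce a marginal goes back to Marton (1986) and Talagrand (1996), and Asadi et al. (2018) chain mutual information across scales. The new step here is to repair a coupling one scale at a time while preserving its law at all coarser scales.

## 2. The Divergence and Its Natural Scale

### 2.1. Downstream problem and dual prices

Let $S\subset\mathbb R^d$ be a polytope with vertex set $\mathfrak S$, with $K=|\mathfrak S|\ge2$ vertices and Euclidean diameter $D$. Write
$$z(y)=\min_{w\in S}w^\top y,\qquad c(w,y)=w^\top y-z(y),$$
and fix a measurable choice $w^*(y)$ of an optimal vertex. All populations have finite first moments. For a distribution $p$ on $\mathfrak S$, let
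$$\mathcal W(p,\nu)=\min\{\mathbb E\,c(W,Y):\ W\sim p,\ Y\sim\nu\}.$$
The optimistic DF divergence between a population $\mu$ for decision making and a population $\nu$ for evaluation is $\mathcal W(\mu,\nu):=\mathcal W(w^*_\#\mu,\nu)$.

For a price vector $f\in\mathbb R^{\mathfrak S}$, set
$$g_f(y)=\min_{w\in\mathfrak S}\{c(w,y)-f(w)\},\qquad J_f(p,\nu)=\int f\,dp+\int g_f\,d\nu .$$
Kantorovich duality gives $\mathcal W(p,\nu)=\sup_fJ_f(p,\nu)$ (Liu and Liu 2026).

We compare populations through the seminorm and transport distance
$$\|y\|_S=\max_{w,w'\in S}(w-w')^\top y\le D|y|,\qquad \rho(\nu,\nu')=\min_{Y\sim\nu,\,Y'\sim\nu'}\mathbb E\|Y-Y'\|_S,$$
where $|\cdot|$ is the Euclidean norm. Each $c(w,\cdot)$ is 1-Lipschitz for $\|\cdot\|_S$. Hence
$$|\mathcal W(p,\nu)-\mathcal W(p,\nu')|\le\rho(\nu,\nu'),\qquad |J_f(p,\nu)-J_f(p,\nu')|\le\rho(\nu,\nu'),\qquad \mathcal W(\mu,\mu')\le\rho(\mu,\mu').\tag{1}$$

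Throughout, $G$ is a standard Gaussian vector independent of the other variables. The Gaussian width is $\omega=-\mathbb Ez(G)=\frac12\mathbb E\|G\|_S$. It satisfies $D/\sqrt{2\pi}\le\omega\le\min\{D\sqrt d/2,\ D\sqrt{2\log K}\}$. We use two shape parameters:
$$\chi=\frac{D\sqrt d}{\omega}\in[2,3\sqrt d],\qquad \zeta=\frac{D^2\log K}{\omega^2}\ge\frac12 .$$

### 2.2. Regular populations

**Definition 1 (Concentration, regularity, and smoothness).**

(i) A population is *$\sigma$-concentrated* if it is the law of $T(Z)$, where $Z$ is a standard Gaussian vector of any dimension and $T$ is $\sigma$-Lipschitz.

(ii) It is *$\sigma$-regular* if, in addition, one can take $Z\in\mathbb R^{2d}$ and its mean has norm at most $\sigma d$.

(iii) The law of $X$ is *$\tau$-smooth* if $\mathbb Ez(X)-\mathbb Ez(X+tG)\le t^2\omega/\tau$ for all $t>0$.

Smoothness says that a little independent noise has a second-order effect on the average optimal value. It follows from conditions that do not mention $S$.

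**Proposition 1 (Sufficient conditions).** *For every polytope $S$:*

*(i) The law of $X'+\tau G$ is $\tau$-smooth for every integrable $X'$.*

*(ii) A density $e^{-V}$ with $\sigma^{-2}\mathrm{Id}\preceq\nabla^2V\preceq\beta\,\mathrm{Id}$ is $\sigma$-concentrated and $1/(2\beta\sigma)$-smooth. It is $\sigma$-regular if its mean has norm at most $\sigma d$.*

If $\nu$ is $\sigma$-concentrated, then $\mathbb E\|Y-\mathbb EY\|_S\le\pi\sigma\omega$ by Lemma 1. The regret of every coupling is therefore within $\pi\sigma\omega$ of the regret of the independent coupling. When $\mu=\nu=N(0,\sigma^2\mathrm{Id})$, the independent coupling has regret exactly $\sigma\omega$ and the divergence is zero. We accordingly aim for a small fraction of $\sigma\omega$.

### 2.3. A geometric example

Let $S$ be the standard simplex in $\mathbb R^d$, with $d$ even, so that $\omega\sim\sqrt{2\log d}$. Let $u$ equal $1$ on the first half of the coordinates and $-1$ on the second. Put $\mu_\pm=N(\pm u,\mathrm{Id})$. Under $\nu$, let the first half be independent standard Gaussians and the second half be zero.

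**Proposition 2 (Instability).** *These populations are 1-regular, and $\mu_\pm$ are 1-smooth. As $d\to\infty$,*
$$\rho(\mu_+,\mu_-)=o(\omega),\qquad \mathcal W(\mu_-,\nu)=o(\omega),\qquad \mathcal W(\mu_+,\nu)=(1+o(1))\,\omega .$$

Thus the normalized divergence has no dimension-free modulus of continuity in $\mu$. Yet the price vector equal to $-\omega$ on the first half and $0$ on the second is optimal up to $o(\omega)$ for both populations. The next section shows that such a common price vector exists in general.

## 3. Price Transfer

For $\theta\in(0,1)$, define
$$\Psi(\theta)=\min\Big\{\frac{23}{\log(1/\theta)},\ 10\,\zeta^{1/4}\theta^{1/8}\Big\}.$$

**Theorem 1 (Price transfer).** *Let $S$ be any polytope, let $\mu_0$ be $\tau$-smooth, let $\nu_0$ be $\sigma$-concentrated, and let $\theta\in(0,1)$. There is a price vector $f$ such that*
$$0\le\mathcal W(p,\nu)-J_f(p,\nu)\le\Psi(\theta)\,\sigma\omega+2\rho(\nu,\nu_0)$$
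*for every population $\nu$ and every $p$ with $\mathcal W(p,\mu_0)\le\theta\tau\omega$. In particular, this holds for $p=w^*_\#\mu$ whenever $\rho(\mu,\mu_0)\le\theta\tau\omega$.*

The first term in $\Psi$ does not involve the polytope. The second is polynomial in $\theta$ when $\zeta$ is bounded, as it is in the four named examples of Table 1. The references $\mu_0$ and $\nu_0$ may be arbitrarily far apart, so large shifts are covered. On the cube, the neighborhood allows every coefficient to be wrong by a fixed multiple of $\tau$.

The proof runs as follows. By the minimax theorem, it suffices to bound the Jensen gap of $\mathcal W(\cdot,\nu_0)$ for a randomly chosen $p$. Start from an optimal coupling for the average of $p$. We must modify the evaluation profile so that it becomes independent of which $p$ was chosen. A decision reveals little about this choice, because it is nearly optimal for a profile drawn from $\mu_0$. We remove the remaining dependence in stages, from fine features of the decision to coarse ones. Each stage is charged only for the part of the decision that is unresolved at its scale.

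## 4. Finite-Sample Estimation

### 4.1. Error bounds

We observe i.i.d. samples $X_1,\dots,X_n$ from $\mu$ and $Y_1,\dots,Y_n$ from $\nu$. The two samples may be dependent.

Fix $\theta\in(0,1)$, $L>0$, and a list of $N$ reference pairs $(\mu_0,\nu_0)$ as in Theorem 1. For each pair, take its price vector, shift it so that its maximum is zero, and raise all entries below $-L$ to $-L$. Let $\mathcal F$ be the resulting set, and define
$$\widehat{\mathcal W}=\max_{f\in\mathcal F}\ \frac1n\sum_{i=1}^n\big[f(w^*(X_i))+g_f(Y_i)\big],\qquad r=L\sqrt{\frac{2\log(4N/\delta)}{n}} .$$

**Theorem 2 (Estimation from inexact models).** *For arbitrary $\mu,\nu$ and $\delta\in(0,1)$, the following hold with probability at least $1-\delta$.*

*(i) $\mathcal W(\mu,\nu)\ge\widehat{\mathcal W}-r$.*

*(ii) If some listed pair has $\rho(\mu,\mu_0)\le\theta\tau\omega$ and $\rho(\nu,\nu_0)\le\theta\sigma\omega$, then*
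$$\mathcal W(\mu,\nu)\le\widehat{\mathcal W}+r+(\Psi(\theta)+2\theta)\,\sigma\omega+\mathbb E(\|Y_1\|_S-L)_+ .$$

Suppose that all regrets are bounded by $B$ and that one adequate reference pair is available. With $L=B$, the sampling error is of order $B/\sqrt n$, with no factor $\sqrt{K_\mu}$. By part (i), a wrong model can weaken the certificate but cannot invalidate it.

Our main estimation result needs no model, because a finite list covers all regular populations.

**Theorem 3 (Sample complexity for every polytope).** *There is a universal constant $C$ with the following property. Let $S$ be any polytope, and let $\sigma>0$, $\kappa\ge1$, and $\epsilon,\delta\in(0,1)$. Put*
$$\theta=\max\{e^{-92/\epsilon},\ (\epsilon/40)^8\zeta^{-2}\}.$$
*There is a choice of $\mathcal F$, depending only on $S,\sigma,\kappa,\epsilon$, for which the following holds. If $\nu$ is $\sigma$-regular, $\mu$ is $\sigma$-regular and $(\sigma/\kappa)$-smooth, and*
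$$n\ge(2d)^{C(\kappa/\theta)^3\log\chi}\,\log(2/\delta),$$
*then $|\widehat{\mathcal W}-\mathcal W(\mu,\nu)|\le\epsilon\sigma\omega$ with probability at least $1-\delta$.*

For fixed $\epsilon$, $\kappa$, and $\delta$, this is $d^{O(\log d)}$ samples however many vertices $S$ has, and $d^{O(1)}$ when $\chi$ is bounded. The constant in the exponent is at most exponential in $1/\epsilon$, and polynomial in $1/\epsilon$ when $\zeta$ is bounded.

The entries of Table 1 follow from elementary width bounds. Independent switches in disjoint grid squares give $\omega=\Omega(k^2)$ for spanning trees, so $\chi$ is bounded. Switches along the diagonal give $\omega=\Omega(k)$ for paths, where $D^2=O(k)$. The greedy algorithm gives $\omega=\Omega(k\sqrt{\log k})$ for assignments, where $D^2=2k$.

### 4.2. Lower bounds

**Theorem 4 (Statistical limits).** *Suppose that the two samples are independent.*

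*(i) For every polytope, if $\mu=\nu=N(0,\sigma^2\mathrm{Id})$, the plug-in estimator has expected error at least $\sigma\omega-2\sigma D\sqrt{\log n}$.*

*(ii) Let $S=[-1,1]^d$, fix an integer $k\ge3$, and let $d$ be large. Any estimator with the guarantee of Theorem 3 for $\kappa=1$, $\delta=1/3$, and $\epsilon=1/(200k^{3/2})$ needs $n>d^{k/2-1}$.*

*(iii) Let $S=[-1,1]^d$ with $d$ large. If either population is $N(0,\mathrm{Id})$ and the other is an arbitrary distribution on $\{-1,1\}^d$, then error at most $\omega/5$ with probability $2/3$ needs $n>e^{d/25}$.*

For the cube with fixed $\kappa$, the best exponent of $d$ therefore lies between two fixed powers of $1/\epsilon$, up to constant factors.

## 5. Computation

The estimator of Section 4 is not computationally efficient. When $S$ is accessed through linear optimization, this cannot be repaired.

**Theorem 5 (Oracle lower bound).** *There are universal constants $s,\epsilon_0>0$ such that, for all large $m$, the following holds in dimension $d=2m$. Let $\mu$ and $\nu$ be the laws of $(G_1,sG_2)$ and $(sG_1,G_2)$, where $G_1,G_2$ are independent standard Gaussians in $\mathbb R^m$. Suppose that a randomized algorithm sees $S$ only through an oracle returning an optimal vertex for any nonzero cost vector. If it estimates $\mathcal W(\mu,\nu)$ within $\epsilon_0\omega$ with probability $2/3$ for every polytope $S$, then it makes more than $e^{25sm}$ calls in the worst case.*

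A coarser answer can be found efficiently. For each decision, we ask how much regret must be tolerated before it suits a share of the new population comparable to its old share. For $b\in(0,1)$, let
$$t_b(w)=\min\{t\ge0:\ \nu(c(w,\cdot)\le t)\ge b\,p(w)\},\qquad \mathcal H_b=\sum_wp(w)\,t_b(w).$$
This certificate ignores the competition between decisions for the same individuals. Clearly $\mathcal H_{1/4}\le\mathcal H_{1/2}$.

**Theorem 6 (Single-decision certificates).** *Let $\mathfrak S\subset\{0,1\}^d$, and put $\Lambda=\sigma D^2\sqrt{\log(ed/D^2)}$.*

*(i) If $\nu$ has density $e^{-V}$ with $\sigma^{-2}\mathrm{Id}\preceq\nabla^2V\preceq\kappa\sigma^{-2}\mathrm{Id}$, then for every $p$,*
$$\tfrac12\mathcal H_{1/2}\le\mathcal W(p,\nu)\le\mathcal H_{1/4}+7\sqrt\kappa\,\mathcal H_{1/4}^{1/5}\Lambda^{4/5}+2\sigma D .$$

*(ii) Let $\mu,\nu$ be given Gaussians with covariances between $\sigma^2\mathrm{Id}/\kappa$ and $\sigma^2\mathrm{Id}$ and means of norm at most $\sigma d$. Let $p=w^*_\#\mu$ and $\xi\in(0,1)$. With probability $2/3$, a number in $[\mathcal H_{1/4}-\xi\sigma,\ \mathcal H_{1/2}+\xi\sigma]$ can be computed with $\mathrm{poly}(d,\kappa,1/\xi)$ arithmetic operations and oracle calls.*

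In the setting of part (ii), if $\epsilon\in(0,1)$ and $D\ge4/\epsilon$, we can thus distinguish $\mathcal W\ge\epsilon\Lambda$ from $\mathcal W\le c_1\kappa^{-5/2}\epsilon^5\Lambda$ in polynomial time, for a universal $c_1>0$. The scale $\Lambda$ has the order of $\sigma\omega$ for cubes, grid spanning trees, and assignments. For grid paths it is larger by a factor of order $\sqrt{\log k}$. The hard instances of Theorem 5 are not 0/1 polytopes.

## 6. Extension: Worst-Case Regret

Liu and Liu (2026) also consider the maximum $R^{\rm WC}(\mu,\nu)$ of the regret over all couplings. Since $c(w,y)+c(w,-y)=\|y\|_S$,
$$R^{\rm WC}(\mu,\nu)=\mathbb E\|Y\|_S-\mathcal W(\mu,\mathrm{Law}(-Y)),\qquad Y\sim\nu.$$
Reflection preserves regularity. By Gaussian concentration, the sample mean of $\|Y\|_S$ has error at most $\sigma D\sqrt{2\log(2/\delta)/n}$ with probability $1-\delta$. This proves the following.

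**Corollary 1.** *Under the assumptions of Theorem 3, $R^{\rm WC}(\mu,\nu)$ can be estimated within $2\epsilon\sigma\omega$ with probability at least $1-2\delta$.*

## 7. Conclusion

For regular populations with a smooth population for decision making, the number of decisions does not govern the amount of data needed at fixed accuracy. Dual prices can be carried from an inexact model to the true populations, and the data then correct the value.

The bounds are asymptotic and their constants are large. We do not know whether $d^{O(1)}$ samples suffice for every polytope, whether the logarithmic term in $\Psi$ can be replaced by a power of $\theta$, or whether Theorem 5 holds for 0/1 polytopes.

## Appendix A. Additional Results and Proofs

Logarithms are natural. We write $H$ for entropy, $I(\cdot\,;\cdot)$ for mutual information, and $W_2$ for the quadratic Wasserstein distance. Every $\sigma$-concentrated $\nu$ satisfies
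$$W_2(\nu',\nu)\le\sigma\sqrt{2\,\mathrm{KL}(\nu'\|\nu)}\quad\text{for all }\nu'.\tag{2}$$
For the standard Gaussian this is Talagrand's (1996) inequality. In general, apply it to the law with density $(d\nu'/d\nu)\circ T$ relative to the Gaussian, and push the coupling forward by $T$.

### A.1. Proofs for Section 2

**Lemma 1 (Maurey–Pisier rotation).** *Let $T$ be $\sigma$-Lipschitz, let $Z,Z'$ be independent standard Gaussians, and put $Z_a=Z\cos a+Z'\sin a$ for $a\ge0$. Then $\mathbb E\|T(Z)-T(Z_a)\|_S\le2a\sigma\omega$. In particular, $\mathbb E\|T(Z)-\mathbb ET(Z)\|_S\le\pi\sigma\omega$.*

**Proof.** By approximation, assume that $T$ is smooth. The derivative of $T(Z_a)$ in $a$ is $\nabla T(Z_a)\dot Z_a$, where $\dot Z_a$ is standard Gaussian and independent of $Z_a$. Given $Z_a$, this derivative is centered Gaussian with covariance at most $\sigma^2\mathrm{Id}$. Completing the covariance with independent noise and using Jensen's inequality bounds its expected seminorm by $2\sigma\omega$. Integrate in $a$. For the last claim, take $a=\pi/2$ and use Jensen's inequality again. ∎

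**Proof of Proposition 1.** (i) Adding noise of size $t$ raises the noise level from $\tau$ to $\sqrt{\tau^2+t^2}$. Since $z$ is superadditive, $\mathbb Ez$ falls by at most $(\sqrt{\tau^2+t^2}-\tau)\omega\le t^2\omega/\tau$.

(ii) By Caffarelli's (2000) contraction theorem, the law is a $\sigma$-Lipschitz image of the standard Gaussian in $\mathbb R^d$. Hence $\nabla V(X)$ is $\beta\sigma$-concentrated, and it is centered. If $q_t$ is the density of $X+tG$, then $\mathbb E[G\mid X+tG]$ and $t\,\mathbb E[\nabla V(X)\mid X+tG]$ both equal $-t\nabla\log q_t(X+tG)$. By Lemma 1,
$$\frac{d}{dt}\mathbb Ez(X+tG)=t\,\mathbb E\big[w^*(X+tG)^\top\nabla V(X)\big]\ge-t\,\mathbb E\|\nabla V(X)\|_S\ge-\pi\beta\sigma\omega t .$$
Integrate in $t$. ∎

**Proof of Proposition 2.** Regularity is immediate, smoothness follows from Proposition 1(i), and $\rho(\mu_+,\mu_-)\le\|2u\|_S=4$. The minimum of $d/2$ independent standard Gaussians is $-\sqrt{2\log d}+o_P(1)$. So with probability $1-o(1)$, $\mu_-$ selects a vertex in the first half and $\mu_+$ selects one in the second. Since $\mathbb E\|Y\|_S^2=O(\omega^2)$, an event of probability $o(1)$ contributes $o(\omega)$ to any expected regret.

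By symmetry, $w^*_\#\mu_-$ and $w^*_\#\nu$ are within $o(1)$ in total variation, so $\mathcal W(\mu_-,\nu)=o(\omega)$. Under $\mu_+$, every coupling has $W^\top Y=0$ with probability $1-o(1)$. Its regret is therefore $-\mathbb Ez(Y)+o(\omega)=(1+o(1))\omega$. ∎

### A.2. Proofs for Section 3

Let $W$ be a random vertex and let $X\sim\mu_0$ be jointly distributed with it. For $s\ge0$, put $U(s)=sW+G$ and
$$v(s)=\mathbb E\big|W-\mathbb E[W\mid U(s)]\big|^2,\qquad i(s)=I(W;U(s)),$$
$$v_X(s)=\mathbb E\big|W-\mathbb E[W\mid U(s),X]\big|^2,\qquad i_X(s)=I(W;U(s)\mid X).$$
The function $v$ is nonincreasing, and $i,i_X$ are nondecreasing and at most $\log K$.

**Lemma 2 (Information in a nearly optimal decision).** *If $\mu_0$ is $\tau$-smooth and $\mathbb E\,c(W,X)\le\theta\tau\omega$, then*
$$\int_0^\infty\frac{i(s)}{s^2}\,ds=\int_0^\infty v(s)\,ds\le2\omega,\qquad \int_0^\infty\frac{i_X(s)}{s^2}\,ds=\int_0^\infty v_X(s)\,ds\le4\sqrt\theta\,\omega .$$
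*Consequently, $v(s)\le2\omega/s$ and $i_X(s)\le4\sqrt\theta\,\omega s$.*

**Proof.** The formula of Guo et al. (2005) states that $i(s)=\int_0^sa\,v(a)\,da$. Applied conditionally on $X$, it gives the same relation for $i_X$ and $v_X$. Fubini's theorem yields both equalities.

For $t>0$, consider the random function
$$F(s)=\max_{w\in\mathfrak S}\Big\{G^\top(w-W)-\frac{c(w,X)}t-\frac s2|w-W|^2\Big\}.$$
Up to terms free of $w$, the objective is $U(s)^\top w-c(w,X)/t-s|w|^2/2$. A maximizer $\hat w_s$ can therefore be chosen as a function of $(U(s),X)$, so $\mathbb E|\hat w_s-W|^2\ge v_X(s)$.

The function $F$ is piecewise linear, with derivative $-|\hat w_s-W|^2/2$ almost everywhere. Choosing $w=W$ gives $F(s)\ge-c(W,X)/t$. Smoothness gives
$$\mathbb EF(0)=\frac{\mathbb Ez(X)-\mathbb Ez(X-tG)}t\le\frac{t\omega}\tau .$$
Thus $\frac12\int v_X\le t\omega/\tau+\theta\tau\omega/t$, and we take $t=\tau\sqrt\theta$. If the term $c(w,X)/t$ is omitted, the maximizer depends only on $U(s)$, while $\mathbb EF(0)=\omega$ and $F\ge0$. This gives $\int v\le2\omega$. The last claims follow by monotonicity. ∎

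Let $\mathcal P=\{p:\mathcal W(p,\mu_0)\le\theta\tau\omega\}$ and $h(p)=\mathcal W(p,\nu_0)$.

**Lemma 3 (Jensen gap).** *Under the assumptions of Theorem 1, let $\Xi$ be a random element of $\mathcal P$ with finitely many values. Then $\Delta:=\mathbb Eh(\Xi)-h(\mathbb E\Xi)$ satisfies*
$$\Delta\le\sigma\omega\min\Big\{\frac{16\sqrt2}{\log(1/\theta)},\ 2^{13/4}\zeta^{1/4}\theta^{1/8}\Big\}.$$

**Proof.** *Step 1: Noisy copies of the decision.* Given $\Xi=p$, draw $(W,X)$ from an optimal coupling for $\mathcal W(p,\mu_0)$. Then $X$ is independent of $\Xi$, and Lemma 2 applies. Next draw $Y$, using only $W$, so that $(W,Y)$ is optimal for $h(\mathbb E\Xi)$.

Fix $0=s_0<s_1<\dots<s_M$. Put $U_{M+1}=W$ and $U_M=s_MW+G_M$. For $j<M$, put
$$U_j=\frac{s_j}{s_{j+1}}U_{j+1}+\sqrt{1-s_j^2/s_{j+1}^2}\;G_j ,$$
where the $G_j$ are fresh standard Gaussians. For $j\le M$, the vector $U_j-s_jW$ is standard Gaussian and independent of $(\Xi,W,X,Y)$. In particular, $U_0$ is pure noise. Since $\Xi$ is independent of $X$, data processing gives
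$$I(\Xi;U_j)\le I(\Xi;U_j\mid X)\le i_X(s_j).\tag{3}$$
This also holds for $j=M+1$, with the convention $i_X(s_{M+1})=\log K$.

*Step 2: Repairing the coupling.* Let $Q_j(u)$ be the law of $Y$ given $U_j=u$. We construct $Y_{M+1},Y_M,\dots,Y_0$, with $Y_j$ built before $G_{j-1},\dots,G_0$ are drawn, so that
$$\mathrm{Law}(Y_j\mid\Xi,U_j)=Q_j(U_j).\tag{4}$$
The choice $Y_{M+1}=Y$ satisfies (4). Suppose that $Y_{j+1}$ has been built. Since $U_j$ is obtained from $U_{j+1}$ and fresh noise,
$$\mathrm{Law}(Y_{j+1}\mid\Xi,U_{j+1},U_j)=Q_{j+1}(U_{j+1})=\mathrm{Law}(Y\mid U_{j+1},U_j).\tag{5}$$
Let $P_j=\mathrm{Law}(Y_{j+1}\mid\Xi,U_j)$. Given $(\Xi,U_j)$, draw $Y_j$ from $Y_{j+1}$ through a $W_2$-optimal coupling of $P_j$ and $Q_j(U_j)$, using fresh randomness. Such couplings can be selected measurably (Villani 2009, Corollary 5.22). Then (4) holds for $j$.

By (4) and (5), the pairs $(Y_j,U_j)$, $(Y_{j+1},U_j)$, and $(Y,U_j)$ have the same law. Also, $Y_0$ has law $\nu_0$ given $\Xi$. Hence, given $\Xi=p$, the pair $(W,Y_0)$ is feasible for $h(p)$. As $\mathbb Ez(Y_0)=\mathbb Ez(Y)$,
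$$\Delta\le\mathbb E\,W^\top(Y_0-Y)=\sum_{j=0}^M\mathbb E\,W^\top(Y_j-Y_{j+1}).\tag{6}$$

*Step 3: The cost of one repair.* We have $\mathbb E[Y_j-Y_{j+1}\mid U_j]=0$. So we may subtract $\mathbb E[W\mid U_j]$ from $W$ in the $j$th term of (6). By Cauchy–Schwarz, that term is at most $\sqrt{v(s_j)\,\mathbb E|Y_j-Y_{j+1}|^2}$.

To bound the displacement, first note that
$$\mathbb E\,\mathrm{KL}(Q_j(U_j)\|\nu_0)=I(Y;U_j)\le i(s_j).$$
By (5), $\Xi\to U_{j+1}\to Y_{j+1}$ is a Markov chain given $U_j$. Therefore
$$\begin{aligned}\mathbb E\,\mathrm{KL}(P_j\|\nu_0)&=I(Y_{j+1};U_j)+I(Y_{j+1};\Xi\mid U_j)\\&\le i(s_j)+I(U_{j+1};\Xi\mid U_j)\le i(s_j)+i_X(s_{j+1}).\end{aligned}$$
The last step uses $I(U_{j+1},U_j;\Xi)=I(U_{j+1};\Xi)$ and (3). By (2) and the triangle inequality through $\nu_0$, we get $\mathbb E|Y_j-Y_{j+1}|^2\le8\sigma^2\,(i(s_j)+i_X(s_{j+1}))$. Hence
$$\Delta\le2\sqrt2\,\sigma\sum_{j=0}^M\sqrt{v(s_j)\,\big(i(s_j)+i_X(s_{j+1})\big)} .\tag{7}$$

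*Step 4: Choosing the scales.* First take $M=1$ and $s_1=s$. Since $v(0)\le D^2/2$ and $i(0)=0$, Lemma 2 gives
$$\Delta\le2\sqrt2\,\sigma\Big(\sqrt{2D^2\sqrt\theta\,\omega s}+\sqrt{4\omega\log K/s}\Big).$$
Equating the two terms gives $\Delta\le2^{13/4}\zeta^{1/4}\theta^{1/8}\sigma\omega$.

Next let $\lambda=\theta^{-1/2}$ and $a\in[0,1]$. Take $s_1,\dots,s_M$ to be consecutive points of $\{\lambda^{\ell+a}:\ell\in\mathbb Z\}$, and let $s_1\to0$ and $s_M\to\infty$. The terms $j=0$ and $j=M$ in (7) tend to zero by Lemma 2. Apply $2\sqrt{xy}\le s_jx+y/s_j$ to the others, which gives
$$\Delta\le\sqrt2\,\sigma\sum_{s\in\lambda^{\mathbb Z+a}}\Big(s\,v(s)+\frac{i(s)}s+\lambda\frac{i_X(s)}s\Big).$$
Averaging over $a$ turns the sum into an integral against $ds/(s\log\lambda)$. By Lemma 2,
$$\Delta\le\frac{\sqrt2\,\sigma\,(2\omega+2\omega+4\lambda\sqrt\theta\,\omega)}{\log\lambda}=\frac{16\sqrt2\,\sigma\omega}{\log(1/\theta)} .\qquad∎$$

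**Proof of Theorem 1.** For any population, $\mathcal W$ is continuous in $p$, because changing the decision on an event $E$ changes the regret by at most $\mathbb E[\|Y\|_S;E]$. Thus $h$ is continuous and $\mathcal P$ is compact. The set $\mathcal P$ contains $w^*_\#\mu_0$.

For a probability measure $\Pi$ on $\mathcal P$, the quantity $\int[h(p)-J_f(p,\nu_0)]\,\Pi(dp)$ is convex and continuous in $f$. It is affine and weakly continuous in $\Pi$, which ranges over a compact convex set. Since $J_f$ is affine in $p$, Sion's minimax theorem and duality give
$$\inf_f\max_{p\in\mathcal P}\big[h(p)-J_f(p,\nu_0)\big]=\sup_\Pi\Big[\int h\,d\Pi-h\Big(\int p\,\Pi(dp)\Big)\Big].$$
By continuity, finitely supported $\Pi$ suffice on the right. Lemma 3 makes the right side strictly smaller than $\Psi(\theta)\sigma\omega$, because $16\sqrt2<23$ and $2^{13/4}<10$. So some $f$ has the claimed property for $\nu=\nu_0$. The remaining claims follow from (1). ∎

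### A.3. Proofs for Section 4

**Proof of Theorem 2.** Adding a constant to $f$ leaves $J_f$ unchanged. If $\max f=0$, then $0\le g_f(y)\le\|y\|_S$. For $f'=\max(f,-L)$ we have $g_{f'}=\min(g_f,L)$, and so
$$J_{f'}(p,\nu)\ge J_f(p,\nu)-\mathbb E(\|Y_1\|_S-L)_+ .\tag{8}$$
Both $f'$ and $g_{f'}$ take values in intervals of length $L$. Apply Hoeffding's inequality and a union bound to the at most $2N$ averages. With probability $1-\delta$,
$$\Big|\widehat{\mathcal W}-\max_{f\in\mathcal F}J_f(w^*_\#\mu,\nu)\Big|\le r .$$
Weak duality gives (i). Theorem 1 and (8) give (ii). ∎

**Lemma 4 (Covering).** *Let $\alpha\in(0,1)$ and $k=\lceil2\alpha^{-2}\log(\chi/\alpha)\rceil$. Every class of $\sigma$-regular populations contains an $8\alpha\sigma\omega$-net for $\rho$ whose cardinality has logarithm at most $(2d+1)^{k+1}\log(13d/\alpha)$.*

**Proof.** Write a member as the law of $T(Z)$, and let $T_\alpha(Z)=\mathbb E[T(Z_\alpha)\mid Z]$. By Lemma 1, $\mathbb E\|T-T_\alpha\|_S\le2\alpha\sigma\omega$.

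This averaging multiplies the Hermite component of degree $j$ by $\cos^j\alpha\le e^{-j\alpha^2/2}$. Each coordinate of $T$ has variance at most $\sigma^2$, by the Gaussian Poincaré inequality. So the truncation $P$ of $T_\alpha$ at degree $k$ satisfies
$$\|T_\alpha-P\|_{L^2}\le e^{-k\alpha^2/2}\sigma\sqrt d\le\alpha\sigma\omega/D,\qquad \|P\|_{L^2}\le2\sigma d .$$
These polynomial maps lie in a space of dimension $q\le(2d+1)^{k+1}$. Its ball of radius $2\sigma d$ has an $(\alpha\sigma\omega/D)$-net of size at most $(1+4dD/(\alpha\omega))^q\le(13d/\alpha)^q$.

Since $\|\cdot\|_S\le D|\cdot|$, the class is covered by that many $\rho$-balls of radius $4\alpha\sigma\omega$. Choose one member from each ball that meets the class. ∎

**Proof of Theorem 3.** The stated $\theta$ satisfies $\Psi(\theta)\le\epsilon/4$ and $2\theta\le\epsilon/4$. Put $\tau=\sigma/\kappa$ and $\alpha=\theta/(8\kappa)$. Apply Lemma 4 to the class allowed for $\mu$ and to the class allowed for $\nu$, and list all pairs of net points. The hypothesis of Theorem 2(ii) then holds.

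Take $L=13\sigma\omega d^2/\epsilon$. Since $\mathbb E\|Y_1\|_S^2\le2D^2\sigma^2d^2\le4\pi\sigma^2\omega^2d^2$,
$$\mathbb E(\|Y_1\|_S-L)_+\le\frac{\mathbb E\|Y_1\|_S^2}{4L}\le\frac{\epsilon\sigma\omega}4 .$$
Moreover, $r\le\epsilon\sigma\omega/4$ once $n\ge2(52d^2/\epsilon^2)^2\log(4N/\delta)$. Here $\log N\le2(2d+1)^{k+1}\log(13d/\alpha)$. Because $\chi\ge2$ and $\alpha\le\epsilon$, we have $k=O(\alpha^{-3}\log\chi)$, and the stated sample size suffices. ∎

**Proof of Theorem 4.** (i) The true value is zero. Translate $S$ to contain the origin, which leaves $c$ unchanged. The plug-in value is at least $\min_{i,j}w^*(X_i)^\top Y_j-\frac1n\sum_jz(Y_j)$. Given the $X_i$, the minimum runs over $n^2$ centered Gaussians of variance at most $\sigma^2D^2$. Its expectation is therefore at least $-2\sigma D\sqrt{\log n}$.

(ii) By scaling, take $\sigma=60k^{3/2}$. Let $\mu=N(0,\sigma^2\mathrm{Id})$, so that $W$ is uniform on $\{-1,1\}^d$. For $\nu=N(0,\mathrm{Id})$ the divergence is zero. We construct a random alternative.

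Let $m=\lfloor d/(100k^2)\rfloor$, and let $A:(\mathbb R^m)^k\to\mathbb R^d$ be multilinear with independent standard Gaussian coefficients. Put $\phi(x)=x/\max\{|x|,\sqrt m/2\}$, which is $(2/\sqrt m)$-Lipschitz. Let $\nu_A$ be the law of $A(\phi(Z_1),\dots,\phi(Z_k))$, where the $Z_\ell$ are independent standard Gaussians in $\mathbb R^m$. This law is centered.

A Gaussian tensor with side lengths $n_\ell$ has expected maximum over unit vectors at most $\sum_\ell\sqrt{n_\ell}$. This follows from the Sudakov–Fernique inequality and $1-\prod a_\ell\le\sum(1-a_\ell)$ for $a_\ell\in[-1,1]$. By Gaussian concentration, $A$ has norm at most $2\sqrt d$ with probability $1-o(1)$. The defining map is then $4\sqrt{kd/m}$-Lipschitz, so $\nu_A$ is $\sigma$-regular.

Next,
$$\mathcal W(\mu,\nu_A)\ge\int\|y\|_1\,d\nu_A-\mathbb E_W\max_{|x_\ell|\le1}\big|W^\top A(x_1,\dots,x_k)\big| .$$
The right side has expectation at least $(\sqrt{2/\pi}-o(1))d-k\sqrt{md}\ge0.69d$. It is $2\sqrt d$-Lipschitz in the coefficients of $A$. Hence it exceeds $d/2$ with probability $1-o(1)$.

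Now draw $n\le d^{k/2-1}$ samples from $\nu_A$. With probability $1-o(1)$, all $nk$ vectors $\phi(Z_\ell)$ have unit length. Given them, and averaging over $A$, the $d$ coordinates of the sample are independent $N(0,\Sigma)$ vectors in $\mathbb R^n$. Here $\Sigma$ has unit diagonal, and each other entry is a product of $k$ inner products of independent uniform unit vectors. Therefore $d\,\mathbb E\|\Sigma-\mathrm{Id}\|_F^2\le dn^2m^{-k}\to0$.

When $\|\Sigma-\mathrm{Id}\|_F\le1/2$, the KL divergence of the sample from a standard Gaussian sample is at most $\frac d2\|\Sigma-\mathrm{Id}\|_F^2$. By Pinsker's inequality, the two experiments are within $o(1)$ in total variation. Since $\epsilon\sigma\omega<d/4$, the assumed estimator would distinguish them with advantage $1/3-o(1)$, a contradiction.

(iii) If the other population is uniform on $\{-1,1\}^d$, the divergence is zero. Alternatively, let it be the empirical law of $M=\lceil e^{d/10}\rceil$ independent uniform sign vectors. One of $W,Y$ then takes at most $M$ values, each of norm $\sqrt d$. The other is standard Gaussian or uniform on $\{-1,1\}^d$. The sub-Gaussian maximal inequality gives $\mathbb E\,W^\top Y\ge-\sqrt{2d\log M}$ for every coupling. So the divergence is at least $\omega-\sqrt{2d\log M}\ge d/3>2\omega/5$.

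The two experiments can be coupled to agree until a sampled index repeats. For $n\le e^{d/25}$, this has probability at most $n^2/M=o(1)$. ∎

### A.4. Proofs for Section 5

**Proof of Theorem 5.** Both populations are symmetric, so we may maximize instead of minimize. The constant $s\le10^{-3}$ is fixed at the end.

*Step 1: Two random polytopes.* Let $N=\lceil e^{m/2}\rceil$ and $M=\lceil e^{200sm}\rceil$. Draw $a_1,\dots,a_N$ independently from $N(0,\mathrm{Id}/m)$ in $\mathbb R^m$. In Model 0, draw $b_1,\dots,b_N$ in the same way. In Model 1, first draw a pool of $M$ such vectors, and then draw the $b_i$ independently and uniformly from the pool.

Fix a polytope $Q\subset\mathbb R^m$ that lies in the unit ball and contains the centered ball of radius $1-s$. Let $S$ be the convex hull of the *code points* $(a_i,b_i)$ and the two sets $(1-s)Q\times\{0\}$ and $\{0\}\times Q/(2s)$. With probability $1-o(1)$, the following hold.

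(a) All drawn vectors have norm at most 3. Indeed, each fails with probability at most $e^{-2m}$.

(b) For every $x\ne0$, the list $\mathcal L(x)=\{i:a_i^\top x\ge(1-23s)|x|\}$ has at most $e^{25sm}$ elements. To see this, take an $(s/3)$-net of the sphere with at most $(9/s)^m$ points. At a net point, the number of $a_i$ with inner product at least $1-24s$ is binomial with mean at most $2e^{24sm}$. It exceeds $e^{25sm}$ with probability at most $2^{-e^{25sm}}$. Now use (a) and a union bound.

(c) The distribution $p=w^*_\#\mu$ gives mass $1-o(1)$ to code points. Indeed, $\max_ia_i^\top G_1=(1+o_P(1))\sqrt m$, and the maximizing index has $b_i^\top G_2=O_P(1)$. The two fixed sets offer at most $(1-s+o_P(1))\sqrt m$. Markov's inequality gives the claim.

(d) In Model 0, $|b_i-b_j|\ge1/4$ for all $i\ne j$. A given pair fails with probability at most $(e/32)^{m/2}$, by the lower tail bound for a chi-square variable.

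*Step 2: The oracle cannot separate the models.* Suppose that $(a_i,b_i)$ is optimal for a nonzero query $(x,y)$. Comparison with the second fixed set gives $3|x|+3|y|\ge(1-s)|y|/(2s)$, so $|y|\le7s|x|$. Comparison with the first gives $a_i^\top x\ge(1-s)^2|x|-21s|x|$. Hence $x\neq0$ and $i\in\mathcal L(x)$.

Under (a) and (b), an oracle with lexicographic tie-breaking can therefore be simulated from the $a_i$ by reading at most $e^{25sm}$ of the $b_i$ per call. An algorithm with $e^{25sm}$ calls reads at most $e^{50sm}$ of them. Sample the $b_i$ when they are first read. The two simulations can be coupled to agree until a pool element repeats, which has probability at most $e^{100sm}/M=o(1)$. So the output laws are within $o(1)$ in total variation.

*Step 3: The divergences differ.* We have
$$\mathcal W(\mu,\nu)=\mathbb E\max_{w\in S}w^\top Y-\Gamma,\qquad \Gamma=\max_{W\sim p,\ Y\sim\nu}\mathbb E\,W^\top Y .$$
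By (a), the second fixed set is optimal for $Y$ whenever $|G_1|\le2|G_2|$. This event fails with exponentially small probability, so the first term is the same in both models up to $o(1)$.

In Model 1, the first block contributes at most $3s\sqrt m$ to $\Gamma$. By (c), decisions other than code points contribute $o(\sqrt m)$. The second block of the code points contributes at most $3\sqrt{2\log(M+1)}$. Thus $\Gamma\le(61\sqrt s+3s+o(1))\sqrt m$.

In Model 0, write $b(w)$ for the second block of $w$. Keeping $G_1$ independent and using duality,
$$\Gamma\ge\inf_f\{\mathbb Ef(W)+\psi_f\},\qquad \psi_f=\mathbb E\max_{w\in\mathfrak S}\{b(w)^\top G_2-f(w)\}.$$
Fix $f$. We have $f(w)+\psi_f\ge0$ for every $w$. Let $t$ be a median of $f(W)$. By (c), the code vertices with $f\le t$ have mass at least $1/3$.

By Step 2 and the spherical cap bound, each code point has mass at most $\mathbb P(a_i^\top G_1\ge|G_1|/2)\le e^{-m/72}$. So at least $e^{m/72}/3$ code vertices have $f\le t$. By (d) and Sudakov's minoration, $t+\psi_f\ge2c_0\sqrt m$ for a universal $c_0>0$. Since $f(W)\ge t$ with probability at least $1/2$, we obtain $\Gamma\ge c_0\sqrt m$.

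Choose $s$ with $61\sqrt s+3s\le c_0/2$. The values of the divergence in the two models are then separated by at least $c_0\sqrt m/3$. Also $\omega\le\sqrt m/s$. An estimate with $\epsilon_0=c_0s/10$ would distinguish the models, contradicting Step 2. ∎

**Proof of Theorem 6.** (i) In any coupling, the law of $Y$ given $W=w$ is at most $\nu/p(w)$. It therefore gives probability at most $1/2$ to $\{c(w,\cdot)<t_{1/2}(w)\}$. This proves the lower bound.

For the upper bound, write $\mathcal H=\mathcal H_{1/4}$, $\varphi(x)=x\log(ed/x)$, and $\ell=\varphi(D^2)\ge1$, so that $\Lambda=\sigma D\sqrt\ell$. A random 0/1 vector with at most $x\le d$ ones in expectation has entropy at most $\varphi(x)$. Fix a vertex $w_0$ and let $W\sim p$. Applying this fact to the coordinates where $W$ and $w_0$ differ gives $H(W)\le\ell$.

Given $W=w$, draw $Y'$ from $\nu$ conditioned on $\{c(w,\cdot)\le t_{1/4}(w)\}$. This conditional law has KL divergence at most $\log(4/p(w))$ from $\nu$, and $\mathbb E\,c(W,Y')\le\mathcal H$. For $a\ge0$, let $Y''=Y'-a(W-w_0)$, with law $\nu''$. A change of variables gives
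$$\begin{aligned}\mathrm{KL}(\nu''\|\nu)&=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Y''\mid W)\,\|\,\nu\big)-I(W;Y'')\\&\le\log4+H(W\mid Y'')+\mathbb E[V(Y'')-V(Y')].\end{aligned}\tag{9}$$
The map $\nabla V$ is $(\kappa/\sigma^2)$-Lipschitz and has mean zero under $\nu$. By (2),
$$\mathbb E\big|\mathbb E[\nabla V(Y')\mid W]\big|\le\frac\kappa\sigma\sqrt{2(\ell+\log4)}\le\frac{2.2\,\kappa\sqrt\ell}\sigma .$$
By Taylor's formula, the last term of (9) is at most $2.2\,\kappa aD\sqrt\ell/\sigma+\kappa a^2D^2/(2\sigma^2)$. Transporting $Y''$ to $\nu$ and using (2) again,
$$\mathcal W(p,\nu)\le\mathcal H+aD^2+\sigma D\sqrt{2\,\mathrm{KL}(\nu''\|\nu)} .\tag{10}$$
If $\mathcal H>\Lambda$, take $a=0$ and use $H(W\mid Y'')\le\ell$. This gives the claim.

Otherwise, take any $u\in(0,1]$ with $u\ge\mathcal H/\Lambda$, and put $a=2u^{2/5}\sigma\sqrt\ell/D$. Let $\widehat W$ minimize $w^\top Y''+\frac a2|w-w_0|^2$ over the vertices. It is a function of $Y''$, and it also minimizes $w^\top Y'+\frac a2|w-W|^2$. Hence $\frac a2|\widehat W-W|^2\le c(W,Y')$.

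The expected Hamming distance between $\widehat W$ and $W$ is therefore at most $2\mathcal H/a\le u^{3/5}D^2$. It follows that
$$H(W\mid Y'')\le\varphi(u^{3/5}D^2)\le u^{3/5}\big(1+\tfrac35\log\tfrac1u\big)\ell\le3u^{2/5}\ell .$$
So (9) is at most $\log4+9.4\,\kappa u^{2/5}\ell$. Since $aD^2=2u^{2/5}\Lambda$, (10) is at most $\mathcal H+7\sqrt\kappa\,u^{1/5}\Lambda+2\sigma D$. Let $u$ decrease to $\mathcal H/\Lambda$.

(ii) We use the following case of log-concave integration (Lovász and Vempala 2006). Suppose that a convex set has a membership oracle and contains a known ball with center $x$ and radius $r_0$. Then its standard Gaussian measure can be computed within a factor $1.1$, with failure probability $\delta$, in time polynomial in $d$, $|x|$, $1/r_0$, and $\log(1/\delta)$.

Scale so that $\sigma=1$. Whitening either Gaussian changes these parameters only polynomially in $d$ and $\kappa$. Each set $\{c(w,\cdot)\le t\}$ is convex, and one oracle call decides membership in it. For $t>0$, it contains the centered ball of radius $t/D$.

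For $t=0$ and $w=w^*(X)$ with $X\sim\mu$, the set has $\mu$-measure $p(w)$. We find a ball in it by the isolation argument of Beier and Vöcking (2006). Consider a coordinate $j$ that is not constant on $\mathfrak S$. Given the other coefficients, the best values with $w_j=1$ and with $w_j=0$ differ by $|X_j-\text{const}|$, and $X_j$ has conditional density at most $\sqrt\kappa$. So the best vertex beats all others by more than $Dr_0$, except with probability $2dDr_0\sqrt\kappa$. In that case the ball of radius $r_0$ around $X$ lies in the set.

By Markov's inequality, $t_{1/2}(w)\le2\mathbb E\|Y\|_S\le4dD$. For a sampled decision $w$, estimate $p(w)$. Also estimate $\nu(c(w,\cdot)\le t)$ at the positive multiples $t$ of $\xi/2$, up to $4dD+\xi$. Record the first $t$ at which the estimated ratio of the latter to the former is at least $1/3$. If all estimates are within a factor $1.1$, the recorded value lies in $[t_{1/4}(w),\ t_{1/2}(w)+\xi/2]$.

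Average the recorded values over $O(d^2D^2/\xi^2)$ independent draws of $X$. Hoeffding's inequality, applied to $t_{1/4}$ and $t_{1/2}$, puts the average in the claimed interval with probability $9/10$, provided that the estimates succeed. With $r_0$ and $\delta$ inverse polynomial, and a polynomial cutoff on $|X|$, all other failures have total probability at most $1/10$. ∎
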